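# What Is the Spectrum of a Transformer's Hessian? Exact Block Laws at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian blocks of a Transformer have very different spectra, an observation often invoked to explain the need for adaptive optimizers. Existing theory gives formulas and norm bounds for these blocks, but not their eigenvalue distributions. We determine the distributions at initialization, for any fixed depth, when the context length and the widths grow proportionally. **(a)** The spectrum of the full Hessian, including its indefinite part, converges to a deterministic law, because its matrix-product factors and its entrywise factors become freely independent. **(b)** For bidirectional attention, the query and key blocks obey a closed-form law. **(c)** The blocks differ in shape as well as in scale. Without a mask, query and key spectra have log-normal tails, while value and MLP spectra decay at least stretched-exponentially. A causal mask produces power laws, with exponent 2 for queries and keys and exponent 1 for values, although all data and weights are Gaussian.

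## 1 Introduction and Related Work

**Block heterogeneity.** Zhang et al. (2024) measured large differences between the spectra of the diagonal Hessian blocks of Transformers, and linked them to the advantage of Adam over SGD. Park & Kim (2022) reported an abundance of negative eigenvalues. Ormaniec, Dangel & Singh (2025) derived the Hessian of one self-attention layer and showed that its blocks involve different moments of the attention distribution. They suggested that this might explain the measured spectra, and left deeper networks open.

**Aim.** We compute those spectra for deep networks with multi-head softmax attention, normalization, residual connections and MLPs.

**Prior random matrix work.** Pennington & Bahri (2017) modeled the Hessian by assuming that its two parts are free Wishart and Wigner matrices. Limit laws are known for generalized linear models (Liao & Mahoney, 2021), for blocks of one-hidden-layer networks (Dong et al., 2025), and for tangent kernels (Fan & Wang, 2020; Benigni & Paquette, 2025). Yang (2020) proved that weights are free from diagonal matrices of activations, for finitely many inputs. The Hessian requires a different statement, since it acts on a space of dimension of order $N^2$ and its multipliers are entire activation matrices.

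**Transformer-related studies.** Petrov et al. (2025) extend the formulas of Ormaniec et al. to a full block and bound their norms. Naït Saada et al. (2025), Hayase et al. (2025) and Hayase & Karakida (2026) study the spectra of attention matrices and of layer outputs. To our knowledge, the limiting spectra of the Hessian blocks of softmax attention had not been determined, even at depth one.

**Origins of the method.** Replacing a nonlinearity by a linear term plus noise is the Gaussian equivalence principle (Pennington & Worah, 2017; Péché, 2019; Speicher & Wendel, 2024). We use it as a tool and prove the version we need. Our graph expansion is in the tradition of Male (2020) and Muca Cirone et al. (2024). Its separator count adapts the graph-matrix argument of Ahn, Medarametla & Potechin (2016). Hayase & Karakida also control softmax through the Maurey–Pisier inequality.

**Goals and contributions.**

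**(i)** We identify the limiting spectrum of the full Hessian at any depth (Theorem 1).

**(ii)** We find the scale and the law of the query, key and value blocks (Theorem 2).

**(iii)** We determine their tails and trace them to the softmax and the causal mask (Theorem 3).

## 2 Setup and Background

**Architecture.** Write $A\cdot B=AB/\sqrt n$, where $n$ is the inner dimension. For $X\in\mathbb R^{L\times d}$, let $\bar X$ have rows $X_i/\rho_i$, where $\rho_i^2=\varepsilon+|X_i|^2/d$ and $\varepsilon>0$. A head of width $d_h$ and inverse temperature $\beta>0$ computes
$$Q=\bar X\cdot W_Q,\quad K=\bar X\cdot W_K,\quad V=\bar X\cdot W_V,$$
$$S=Q\cdot K^\top,\quad A=\operatorname{softmax}(\beta S),\quad O=AV .$$
Layer $k$ has its own weights and maps $X=X_k$ to
$$X'=X+\sum_{\rm heads}O\cdot W_O,\qquad X_{k+1}=X'+\phi(\bar X'\cdot W_1)\cdot W_2 .$$
The activation $\phi$ is odd and smooth with bounded derivatives, for example $\tanh$. The output is $F=\bar X_{\rm last}\cdot W_U$, and the loss is $\ell=\frac12\|F-Y\|_F^2$.

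**Attention variants.** Standard attention is either *bidirectional* or *causal*, in which case the softmax runs over $j\le i$. In long contexts it has a small effect on most tokens at initialization. We therefore also treat *centered* attention, whose effect is of order one (compare Naït Saada et al., 2025). There the softmax runs over $j\ne i$, and $O=\sqrt L\,(A-A_{\rm unif})V$, where $A_{\rm unif}$ is uniform over $j\ne i$.

The *reference network* is obtained by setting every $O$ to zero. Its matrices carry a superscript $0$.

**Regime.** All weights, $X_0$ and $Y$ have independent standard Gaussian entries. The depth and the number of heads are fixed. The length $L$ and all widths are fixed integer multiples of $N\to\infty$. For the causal mask, $N$ runs through powers of two. A symmetric matrix *has limit* $\mu$ if its empirical eigenvalue distribution converges weakly to $\mu$ in probability.

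**The Hessian as a polynomial.** The Hessian in the weights splits as $H=H_{\rm o}+H_{\rm f}$. The outer-product part $H_{\rm o}$ is the Gram matrix of the Jacobian of $F$. The functional part $H_{\rm f}$ has one term for each operation. This term is the second derivative of the operation, paired with the *backward signal* $G=\partial\ell/\partial(\text{its output})$ and pulled back to the weights.

| Operation | First derivative | Paired second derivative |
|---|---|---|
| $B\cdot C$ | $\dot B\cdot C+B\cdot\dot C$ | $2\langle G,\dot B\cdot\dot C\rangle$ |
| $\phi(U)$ | $\phi'(U)\odot\dot U$ | $\sum_{ij}G_{ij}\phi''(U_{ij})\dot U_{ij}^2$ |
| $\bar X$ | $\dot X_i/\rho_i$ | $-\sum_i\langle G_i,X_i\rangle\lVert\dot X_i\rVert^2/(d\rho_i^3)$ |
| $\operatorname{softmax}(\beta S)$ | $\beta A\odot\dot S$ | $\beta^2\sum_{ij}A_{ij}(G_{ij}-\langle G\rangle_i)\dot S_{ij}^2$ |

Here $\langle G\rangle_i=\sum_jA_{ij}G_{ij}$. The last two rows omit terms of rank $O(N)$, which cannot affect the limit of a matrix of order $N^2$. Up to these terms, $H$ is a polynomial in the maps
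$$\mathsf L_B\Delta=B\Delta/\sqrt N,\qquad \mathsf R_B\Delta=\Delta B/\sqrt N,\qquad \mathsf D_B\Delta=B\odot\Delta,\qquad \mathsf T\Delta=\Delta^\top .$$
We call $\mathsf L_B,\mathsf R_B$ *Kronecker factors* and $\mathsf D_B$ *Hadamard factors*. We cut all matrices into $N\times N$ *tiles*, so these maps are finite arrays of operators on $\mathbb R^{N\times N}$.

## 3 Exact Spectrum of the Transformer Hessian

We state the limit laws here and prove them in the appendix.

**Theorem 1 (Full Hessian).** *For each of the three attention variants, $H$, $H_{\rm o}$, $H_{\rm f}$, and their principal blocks for any set of weight matrices have deterministic limits.*

*For centered attention, the limit is the law of the corresponding polynomial when the family of Kronecker factors is free from the family of Hadamard factors, in the algebra constructed in Appendix B. For standard attention, it is obtained in the same way from the reference network, with zero rows and columns for the attention weights.*

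Both families are functions of the same weights and data, and backpropagation reuses every weight. Nevertheless, the limit would be unchanged if all Hadamard factors were taken from an independent copy of the network.

### 3.1 The Attention Blocks Live on Smaller Scales

For standard attention, the attention blocks must be rescaled before their spectra become visible. Let $g,g'$ be independent standard Gaussians. Starting from $v_0=1$, put
$$s_k=\frac{v_k}{\varepsilon+v_k},\quad a_k=\mathbb E\phi'(\sqrt{s_k}g),\quad b_k^2=\mathbb E\phi(\sqrt{s_k}g)^2-a_k^2s_k,\quad v_{k+1}=v_k+a_k^2s_k+b_k^2 .$$
With fresh standard Gaussian matrices $Z_k$, define a linear recursion by $\tilde X_0=X_0$ and
$$\tilde X_{k+1}=\tilde X_k+\Big(\frac{a_k}{\sqrt{\varepsilon+v_k}}\,\tilde X_k\cdot W_1+b_kZ_k\Big)\cdot W_2 .\tag{1}$$

Fix a head in layer $k$, with diagonal Hessian blocks $H_Q,H_K,H_V$. We use the following notation.

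- $s=s_k$, $\sigma=\beta s$, and $\tilde X=\tilde X_k/\sqrt{\varepsilon+v_k}$.
- $\pi$ is the limit of $\tilde X\tilde X^\top/d$. In the first layer it is the Marchenko–Pastur law $\mathrm{MP}_{L/d}$ dilated by $s$.
- $\gamma^2$ is the limiting mean square entry of the backward signal at $X'$ in the reference network. It is positive by Lemma 4.
- $\nu$ is the law of $g'e^{\sigma g-\sigma^2/2}$.

We write $\circledast$ for the law of a product of independent variables, and $\boxtimes$ for free multiplicative convolution.

**Theorem 2 (Attention blocks).** *Consider any head in any layer, with bidirectional or causal attention, and let $\kappa=\beta^2\gamma\sqrt{sd}/L$. Then $H_Q/\kappa$, $H_K/\kappa$ and $LH_V$ have deterministic limits $\mu_Q,\mu_K,\mu_V$. The laws $\mu_Q$ and $\mu_K$ are symmetric about zero, and do not change if the outer-product part is discarded. In the bidirectional case,*
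$$\mu_Q=\mu_K=\frac{L^2}{d\,d_h}\,\Big[\pi\circledast\big(\pi\boxtimes \mathrm{MP}_{L/d_h}\big)\Big]\boxtimes\nu\qquad\text{on }\mathbb R\setminus\{0\}.\tag{2}$$

The bulk eigenvalues thus have order $N^{-1/2}$ for queries and keys, and $N^{-1}$ for values. Appendix D gives explicit matrix models for all three laws, with and without the mask.

### 3.2 The Third Attention Moment Governs Queries and Keys

In the decomposition of Ormaniec et al., the outer-product query block involves the second central attention moment, and the functional block involves the third. In our regime only the latter survives, since the former is smaller by a factor of order $N^{-1/2}$. This agrees with their measurement that the query block follows the functional Hessian.

It follows that the query and key spectra have equal positive and negative mass. A Gauss–Newton approximation misses their entire leading-order bulk.

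## 4 Impact of Transformer Design Components on the Spectrum

Write $\bar\mu(t)=\mu\{|\lambda|>t\}$, and let $\mu_{\rm MLP}$ be the limit of any MLP block. Constants $c,C>0$ may depend on the architecture.

**Theorem 3 (Tails).** *In every layer and every head, the following hold as $t\to\infty$.*

*(a) For bidirectional attention,*
$$\log\bar\mu_Q(t)=\log\bar\mu_K(t)\sim-\frac{(\log t)^2}{2\sigma^2},\qquad \bar\mu_V(t)\le Ce^{-t^c}.$$

*(b) For causal attention,*
$$\bar\mu_Q(t)\sim\bar\mu_K(t)\sim\frac{L^2s^4e^{\sigma^2}}{2\,d\,d_h}\,\frac1{t^2},\qquad \frac ct\le\bar\mu_V(t)\le\frac Ct .$$

*(c) In both cases, $\bar\mu_{\rm MLP}(t)\le Ce^{-t^c}$.*

### 4.1 Softmax Activation

The log-normal tail is inherited from the attention weights, and its parameter $\sigma$ is the standard deviation of the logits. The same weights enter the query block as a Hadamard factor and the value block as a Kronecker factor. The spectrum of a Hadamard factor is the distribution of the entries. That of a Kronecker factor is the distribution of the singular values, whose limit has compact support. This difference separates the two tails in (a).

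### 4.2 Causal Masking

Token $i$ averages over only $i$ positions, which amplifies its attention weights by $L/i$. The first $\delta L$ tokens carry a fraction of order $\delta^2$ of the logits, but a fraction $\delta$ of the head outputs. Both produce rescaled eigenvalues of order $1/\delta$, which accounts for the exponents 2 and 1.

### 4.3 Depth and Normalization

Depth changes $s$, $\gamma$ and $\pi$, but it changes neither the type of tail nor the two exponents. Ormaniec et al. found that pre-normalization reduces the differences in how the blocks grow with the input scale. Our network is pre-normalized, and the differences in spectral shape remain.

## 5 Conclusion

**Summary.** The Hessian of a deep Transformer at initialization has an exact limiting spectrum. The block heterogeneity anticipated by Ormaniec et al. holds at every depth, with tails set by the softmax and the mask.

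**Discussion.** One learning rate per block only dilates each block's spectrum. By Theorem 3, no dilation makes the query law equal to the value law or to an MLP law. The theorem also shows that power-law Hessian spectra can occur without training and without heavy-tailed data.

**Limitations.** We assume Gaussian tokens and labels, square loss, an odd activation and no biases. Theorems 2 and 3 concern standard attention only. Limit laws ignore $o(N^2)$ outliers, which may dominate operator and Frobenius norms. We report no experiments and prove no separation between optimizers.

## References

- Ahn, Medarametla, Potechin (2016). Graph matrices: norm bounds and applications.
- Benigni, Paquette (2025). Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
- Dong et al. (2025). Towards quantifying the Hessian structure of neural networks.
- Effros, Popa (2003). Feynman diagrams and Wick products associated with q-Fock space.
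- Fan, Wang (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks.
- Gohberg, Krein (1970). *Theory and Applications of Volterra Operators in Hilbert Space.*
- Hayase, Collins, Karakida (2025). Gaussian equivalence for self-attention.
- Hayase, Karakida (2026). Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
- Janson (1997). *Gaussian Hilbert Spaces.*
- Liao, Mahoney (2021). Hessian eigenspectra of more realistic nonlinear models.
- Lust-Piquard (1986). Inégalités de Khintchine dans $C_p$.
- Male (2020). *Traffic Distributions and Independence.*
- Muca Cirone, Hamdan, Salvi (2024). Genus expansion for non-linear random matrix ensembles with applications to neural networks. arXiv:2407.08459.
- Naït Saada, Naderi, Tanner (2025). Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers.
- Ormaniec, Dangel, Singh (2025). What does it mean to be a Transformer? Insights from a theoretical Hessian analysis. arXiv:2410.10986.
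- Park, Kim (2022). How do vision Transformers work?
- Péché (2019). A note on the Pennington–Worah distribution.
- Pennington, Bahri (2017). Geometry of neural network loss surfaces via random matrix theory.
- Pennington, Worah (2017). Nonlinear random matrix theory for deep learning.
- Petrov, Kiselev, Meshkov, Grabovoy (2025). Closing the curvature gap: full Transformer Hessians. arXiv:2510.16927.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces.
- Speicher, Wendel (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943.
- Vershynin (2018). *High-Dimensional Probability.*
- Yang (2020). Tensor Programs III: neural matrix laws. arXiv:2009.10685.
- Zhang et al. (2024). Why Transformers need Adam: a Hessian perspective.

## A Known Definitions and Properties

**Wick products** (Janson, 1997; Effros & Popa, 2003). For centered Gaussians, $:\!g_1\cdots g_k\!:\;=\mathbb E'\prod_r(g_r+\mathrm ig_r')$, where $g'$ is an independent copy. The expectation of a product of Wick products is the sum, over pairings with no pair inside a factor, of the products of covariances.

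There is a free analogue. Take a real Hilbert space with an isometric involution $f\mapsto f^\top$. On its full Fock space, let $c(f)$ be creation by $f$ plus annihilation by $f^\top$. This is a bounded operator. The free Wick product $c(f_1\otimes\dots\otimes f_k)$ is the polynomial in these operators that maps the vacuum to $f_1\otimes\dots\otimes f_k$. The same moment formula holds, with noncrossing pairings and weights $\langle f,f'^\top\rangle$. If $f_1,f_1^\top,f_2,f_2^\top,\dots$ are orthonormal, the $c(f_r)$ form a standard free circular family.

**Gaussian inequalities** (Pisier, 1986; Lust-Piquard, 1986). For independent standard Gaussian vectors $\xi,\xi'$, a smooth map $B$, and convex $\Phi$,
$$\mathbb E\,\Phi\big(B(\xi)-\mathbb EB\big)\le\mathbb E\,\Phi\big(\tfrac\pi2\nabla B(\xi)\,\xi'\big).$$
For a matrix $Z$ with centered, jointly Gaussian entries and $p\ge2$,
$$\mathbb E\operatorname{Tr}|Z|^p\le(C\sqrt p)^p\big[\operatorname{Tr}(\mathbb EZZ^\top)^{p/2}+\operatorname{Tr}(\mathbb EZ^\top Z)^{p/2}\big].$$

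**Norm bounds** (Vershynin, 2018; Gohberg & Krein, 1970). Let $Z$ be $n\times m$ with independent $\mathcal N(0,\Sigma)$ rows, where $n\to\infty$ and $n=O(m)$. With high probability, $\|ZZ^\top-(\operatorname{Tr}\Sigma)I\|\le C\|\Sigma\|\sqrt{nm}$. If $\Sigma=I$ and $m=2n$, the singular values of $Z$ exceed $\sqrt n/3$ with high probability. Triangular truncation is bounded in the Schatten 6-norm, uniformly in the dimension.

**Counting singular values.** Let $n(M,t)$ count the singular values of $M$ above $t$. Weyl's inequalities give
$$n(M+M',t+t')\le n(M,t)+n(M',t'),\qquad n(MM',tt')\le n(M,t)+n(M',t').\tag{3}$$
Put $\bar n(M,t)=\limsup_NN^{-2}\,\mathbb En(M,t)$. Call $M$ *tight* if $\bar n(M,t)\to0$ as $t\to\infty$, and *negligible* if $\bar n(M,t)=0$ for all $t>0$. By (3), tight operators form an algebra in which the negligible ones are an ideal.

Suppose symmetric matrices $M_m$ have limits and $\bar n(M-M_m,t)\to0$ as $m\to\infty$, for every $t>0$. Then the symmetric matrix $M$ has a limit, namely the weak limit of theirs. This follows from Weyl's inequalities in the Lévy metric.

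## B Freeness of Kronecker and Hadamard Factors

All matrices in this appendix are single tiles. They are functions of finitely many standard Gaussian input tiles $\xi^c$, which we index by *colors* $c$.

### B.1 Diagrams

A *diagram* is a graph with two ordered terminals, built from single directed colored edges by series and parallel composition. An edge $u\to v$ of color $c$ stands for $\xi^c_{uv}$. For a diagram $\alpha$ with $r$ internal vertices, put
$$W_\alpha(i,j)=N^{-r/2}\sum:\!\prod_e\xi_e\!:\,.$$
The terminals have labels $i,j$, and the sum runs over all labels of the internal vertices. Exchanging the terminals gives $\alpha^\top$ and transposes $W_\alpha$.

A *strand* is a diagram that is not a parallel composition. A *bead* is one that is not a series composition. Every diagram is uniquely a parallel composition of strands, and uniquely a series composition of beads. The interior of a strand is connected, and no internal vertex of a bead separates its terminals.

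Let $\langle\alpha,\alpha'\rangle$ count the isomorphisms that preserve terminals, colors and directions. Let $\mathcal F$ be the resulting Hilbert space. An isomorphism permutes strands and preserves the order of beads. Hence $\mathbb R\oplus\mathcal F$ is both the symmetric Fock space over strands and the full Fock space over beads.

Each $f\in\mathcal F$ therefore defines a random variable $\hat f$ and an operator $c(f)$. If $f$ lies in the closed span of strands, then $\hat f$ is Gaussian. The Wiener chaoses of order at least two lie in the closed span of beads.

Let $\mathcal D$ and $\mathcal A$ be the von Neumann algebras generated by the variables and the operators, respectively. The *limit algebra* is the free product
$$(\mathcal A\otimes\mathcal A^{\rm op})*\mathcal D$$
with its trace $\tau$. We adjoin a unitary involution $\mathsf T$ that implements transposition, with $\tau(x\mathsf T)=0$ for $x$ in the free product.

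**Lemma 1.**

*(a) For $i\ne j$, the joint moments of the $W_\alpha(i,j)$ converge to those of the $\hat\alpha$. For $i=j$ they are bounded.*

*(b) For a word in the $\mathsf L_{W_\alpha},\mathsf R_{W_\alpha}$, the expected normalized trace converges to its value in $\mathcal A\otimes\mathcal A^{\rm op}$.*

*(c) The expected normalized trace tends to zero for any word in the $\mathsf L_{W_\alpha},\mathsf R_{W_\alpha},\mathsf D_{W_\alpha}$ followed by $\mathsf T$. It also tends to zero for $\mathsf K_1\mathsf D_1\cdots\mathsf K_n\mathsf D_n$, $n\ge1$. Here each $\mathsf D_t$ has the form $\mathsf D_{W_\alpha}$, and each $\mathsf K_t$ has the form $\mathsf L_{W_\alpha}$, $\mathsf R_{W_\alpha}$ or $\mathsf L_{W_\alpha}\mathsf R_{W_{\alpha'}}$.*

*Proof.* Expand by Wick's formula. A pairing of edges identifies their endpoints, and each resulting class of vertices with a free label contributes a factor $N$.

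Call a pairing *clean* if the two terminals of each diagram lie in different classes, and every class containing an internal vertex consists of exactly two internal vertices. In a clean pairing, the edges at an internal vertex are matched bijectively with those at its partner. Since strands have connected interiors, each strand is mapped isomorphically onto another strand with the same terminal classes.

(a) Each internal vertex carries $N^{-1/2}$ and is identified with some other vertex. So every term is $O(1)$, and for $i\ne j$ only clean pairings survive. Their sum is Wick's formula for Gaussian strands.

(b), (c) The trace sums over closed trajectories of an index pair $(i,j)$. If $\mathsf T$ is present, the pair returns swapped. Split each Kronecker factor into its beads, which we call *moves*. A move changes one of the two indices. A Hadamard diagram has the current pair as its terminals. Moves and Hadamard diagrams are *pieces*, and their terminals are *junctions*. With $k$ moves, $r$ internal vertices of pieces and $v$ classes, a pairing contributes
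$$N^{\,v-2-(k+r)/2}.$$

**Step 1: the exponent is at most zero.** Cut the cyclic sequence of pieces at any gap, and call the two current indices the *roots*. A vertex of a piece is *old* if its class contains a root or occurs in an earlier piece. It is *surviving* if its class contains a root or occurs in a later piece.

Every edge is paired into another piece, so its endpoints are both old or both surviving. In particular, every vertex has at least one of the two properties. *Mark* the vertices that have exactly one.

A non-root class receives at least two marks, one in its first piece and one in its last. The current indices at any gap are both old and surviving, so the terminals of a Hadamard diagram are unmarked. A move starts at an old vertex and ends at a surviving one. On any path between them, the first surviving vertex is also old, and hence unmarked.

There are therefore at most $k+r$ marks, and
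$$2\,(v-\#\text{root classes})\le k+r .$$

**Step 2: equality.** Call a pairing *leading* if its exponent is zero. Then the following hold for *every* cut:

- the roots lie in different classes;
- every other class has exactly two marks;
- all internal vertices of Hadamard diagrams are marked;
- every move has exactly one unmarked vertex.

The unmarked vertex of a move meets all paths through a bead, so it is a terminal. Hence all internal vertices are marked.

An internal vertex cannot share a class with a junction, since cutting at that junction would leave it unmarked. Its class thus consists of exactly two internal vertices. The terminals of a move lie in different classes, since otherwise both would be unmarked. The same holds for a Hadamard diagram, by cutting next to it. So the pairing is clean.

A strand of a move cannot be matched with a strand of a Hadamard diagram. Indeed, cutting next to that diagram would leave both terminals of the move unmarked.

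**Step 3: two trees.** There are $2+k/2$ junction classes. Every move shares its endpoints with another move, so the moves form a graph on these classes with at most $k/2$ distinct edges. This graph has at most two components, and only one if $\mathsf T$ is present.

A leading pairing is thus impossible with $\mathsf T$. Without it, the two indices travel around disjoint trees and cross each edge exactly twice. The two moves on an edge are matched by an isomorphism that reverses their terminals. For words without Hadamard factors, these are exactly the noncrossing pairings of the free Wick formula, taken separately for the two indices. This proves (b).

For the alternating word, let $(i_t,j_t)$ be the classes at $\mathsf D_t$. Two beads of the same $W_\alpha$ are never matched, so the corresponding path in the tree does not backtrack. Hence $(i_t,j_t)\ne(i_{t+1},j_{t+1})$, cyclically in $t$.

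The partitions of $\{1,\dots,n\}$ by $i_t$ and by $j_t$ are noncrossing, and so is their common refinement. This refinement has a block that is an interval, which must be a singleton. The Hadamard diagram at that position has no partner. So there is no leading pairing. ∎

### B.2 From Diagrams to Networks

For an operator with values in $\mathbb R^{N\times N}$ and even $p$, let $\|M\|_p=(N^{-2}\,\mathbb E\operatorname{Tr}|M|^p)^{1/p}$. Let $\nabla B$ be the Jacobian of a tile with respect to all inputs. Then
$$\|\mathsf D_{B-\mathbb EB}\|_p+\|\mathsf L_{B-\mathbb EB}\|_p\le C\sqrt p\,\|\nabla B\|_p .\tag{4}$$

To see this, use the first Gaussian inequality to replace $B-\mathbb EB$ by $Z=\nabla B\,\xi'$. Given $\xi$, this is a Gaussian matrix with covariance $\Sigma=\nabla B\,\nabla B^\top$. Its entry variances form the diagonal of $\Sigma$, and $\mathbb E'ZZ^\top/N$ and $\mathbb E'Z^\top Z/N$ are the normalized partial traces of $\Sigma$. Taking the diagonal or a normalized partial trace contracts normalized Schatten norms. Scalar Gaussian moments and the second Gaussian inequality now give (4).

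The chain rule and Hölder's inequality also give
$$\begin{aligned}\|\nabla(B\cdot B')\|_p&\le\|\mathsf L_B\|_{2p}\|\nabla B'\|_{2p}+\|\mathsf L_{B'}\|_{2p}\|\nabla B\|_{2p},\\ \|\nabla f(B_1,\dots,B_m)\|_p&\le\textstyle\sum_r\|\mathsf D_{\partial_rf(B)}\|_{2p}\|\nabla B_r\|_{2p},\end{aligned}\tag{5}$$
where $f$ acts entrywise. Put
$$[\![B]\!]_p=\limsup_N\big(\|\mathsf D_B\|_p+\|\nabla B\|_p\big),$$
and call $B$ *null* if all these seminorms vanish.

Each $W_\alpha$ has finite seminorms. Indeed, it is the $\xi'$-average of a matrix built from $\xi+\mathrm i\xi'$ by matrix products and entrywise products. All intermediate matrices have mean zero, by phase invariance. Apply (4) and (5) inductively to their real and imaginary parts, and then use Jensen's inequality.

Call $B$ *regular* if, in every seminorm, it can be approximated by a constant multiple of the all-ones tile plus a finite combination of the $W_\alpha$. By Lemma 1 and (4), a regular tile has a limit variable $\hat B$. If $\mathbb EB=0$, it also has a limit operator $b$. Both have all moments.

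**Lemma 2.** *Regular tiles are closed under linear combinations and transposition. Moreover:*

*(a) If $B,B'$ are regular with mean zero, then $B\cdot B'-\mathbb E[B\cdot B']$ is regular, with operator $bb'-\tau(bb')$.*

*(b) Let $B$ be a tuple of regular tiles and let $f$ be smooth. If the entries of $f(B)$ and of all $\partial_rf(B)$ have bounded averaged moments of every order, then $f(B)$ is regular, with variable $f(\hat B)$.*

*(c) The diagonal part of a regular tile is null. Its matrix of row averages differs from the constant $\mathbb E\hat B$ by a null tile.*

*Proof.* (a) By (4) and (5), it suffices to treat two diagrams. Write $c(\alpha)c(\alpha')=\lambda+c(f)$, with $f$ a finite combination of diagrams. By Lemma 1(b), the tile
$$\Delta=W_\alpha\cdot W_{\alpha'}-\lambda\sqrt NI-W_f$$
satisfies $\|\mathsf D_\Delta\|_2=\|\mathsf L_\Delta\|_2\to0$. Its entries are Gaussian polynomials of bounded degree, so $\|\nabla\Delta\|_2\to0$ as well. All $\|\nabla\Delta\|_p$ are bounded, so they tend to zero by interpolation. By (4), $\Delta-\mathbb E\Delta$ is null.

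(b) The same argument, with Lemma 1(a), treats entrywise products and hence polynomials.

If $f$ has compact support, $B\mapsto f(B)$ is continuous in the seminorms. We may then assume that $B$ is an entrywise polynomial in finitely many strand matrices. So $f(B)$ is a smooth function of these matrices, and it and its gradient grow at most polynomially. Approximate this function by polynomials in the Gaussian Sobolev space $W^{1,2p}$. Lemma 1(a) and (5) turn this into an approximation in $[\![\cdot]\!]_p$.

For general $f$, cut off smoothly outside a large ball. The error tends to zero with the radius, by (5) and the inequalities of Hölder and Markov.

(c) Both operations are orthogonal projections of rank $N$ on $\mathbb R^{N\times N}$, so their $\|\cdot\|_p$ norms tend to zero. Apply Hölder's inequality and (4). ∎

**Proposition 3.** *Let $M$ be a symmetric finite array of polynomials in $\mathsf T$, in $\mathsf L_B,\mathsf R_B$ with $B$ regular of mean zero, and in $\mathsf D_B$ with $B$ regular. Then $M$ has as its limit the law of the same array in the limit algebra.*

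*Proof.* First take a word in diagram matrices, and move all transpositions to its end. By Lemma 2, adjacent factors of the same family merge into a scalar plus a combination of the factors in Lemma 1(c). The errors vanish in every $\|\cdot\|_p$. Repeating this cyclically reduces the expected trace to the cases of Lemma 1, and the same reduction computes $\tau$. By (4) and Hölder's inequality, convergence extends to regular tiles.

Next, differentiate the normalized trace of a word through one factor $B$. The resulting gradient has length at most $N^{-1}\|\nabla B\|_{\rm op}\|M'\|_{\rm op}$, where $M'$ is the rest of the word. The $L^p$ norm of an operator norm is at most $N^{2/p}\|\cdot\|_p$. The Gaussian Poincaré inequality thus bounds the variance by $N^{-2+o(1)}$. So the moments of $M$ converge in probability.

The limit need not be determined by its moments, so one more step is needed. Replace the Kronecker tiles by finite combinations of diagrams, and the Hadamard tiles by smooth bounded truncations. The limit operator is then bounded, and moment convergence gives weak convergence. The replacement changes both $M$ and its limit arbitrarily little in $\|\cdot\|_2$. Appendix A completes the proof. ∎

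## C Proof of Theorem 1

### C.1 Centered Attention and the Reference Network

We check the hypotheses of Proposition 3, by induction along the forward and backward passes.

**Matrices with a feature index.** Flip the sign of one feature coordinate in all adjacent weights, and in $X_0$ or $Y$ where relevant. Queries and keys share one feature space. Since $\phi$ is odd, the flip preserves the loss and changes the sign of the corresponding column of every activation and backward signal in that space. All these matrices therefore have mean zero.

**Entrywise operations.** The activation, the normalization and their derivatives are covered by Lemma 2(b) and (c).

**Softmax, forward.** We have $\mathbb ES=0$. Given $\bar X$, each $S_{ij}$ has the law of $\lambda\langle z,z'\rangle/\sqrt{d_h}$, where $|\lambda|\le1$ and $z,z'$ are independent standard Gaussian vectors. Hence
$$\mathbb Ee^{tS_{ij}}\le(1-t^2/d_h)^{-d_h/2}\qquad(t^2<d_h).\tag{6}$$
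So $e^{\beta S}$ is regular, with or without its diagonal, and its row averages tend to a positive constant.

By Jensen's inequality and (6), the reciprocals of these averages have bounded moments. Replacing $1/x$ by a smooth bounded function that agrees with it near the limiting constant thus causes a null error. So $LA$ is regular.

The matrix $L(A-A_{\rm unif})$ has zero diagonal and zero row sums. The tokens are exchangeable, so its mean is zero.

**Softmax, backward.** Let $B$ be the backward signal at $LA$. By exchangeability, $\mathbb EB$ is a combination of $I$ and the all-ones matrix. Both drop out of
$$\frac{\partial\ell}{\partial S_{ij}}=\beta LA_{ij}\big(B_{ij}-\langle B\rangle_i\big),$$
because $A_{ii}=0$. We may therefore use the regular matrix $B-\mathbb EB$ in place of $B$. The signal $\partial\ell/\partial S$ is then regular. It has zero diagonal and zero row sums, hence mean zero.

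This covers every factor in the table of Section 2, so Proposition 3 applies.

### C.2 Standard Attention

Write $x\prec y$ if $x\le N^\eta y$ with probability tending to one, for every $\eta>0$. Fix $\delta>0$. In the causal case, call the rows $i>\delta L$ *late*. In the bidirectional case, all rows are late.

Since $\delta$ is arbitrary, a matrix whose late rows have Frobenius norm $\prec\sqrt N$ gives negligible Kronecker and Hadamard factors. Regular matrices of mean zero have entries $\prec1$ and operator norm $\prec\sqrt N$.

**Forward pass.** We claim that $S$ and every token-by-feature matrix differ from their reference values by $\prec\sqrt N$ in Frobenius norm.

By (6), $\max|S_{ij}|=O(\sqrt{\log N})$ with high probability. Hence $A_{ij}\prec1/n_i$, where $n_i$ is the number of visible keys. It follows that $\|A\|_F^2\prec\sum_i1/n_i\prec1$.

Normalization, $\phi$ and normalized multiplication by weights are $O(1)$-Lipschitz with high probability. By induction, $Q,K,V$ have operator norm $\prec\sqrt N$. This controls $S-S^0$ and gives $\|O\|_F\le\|A\|_F\|V\|_{\rm op}\prec\sqrt N$, which proves the claim.

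**Backward pass.** The same bound holds for the late rows of the backward signals at these matrices. The reference signals at $Q,K,V,S$ are zero.

Late rows of a signal depend only on late rows of the downstream signals. The induction passes through $\phi$ because the reference entries are $\prec1$. It passes through normalization because the Jacobian of one row is bounded and $O(d^{-1/2})$-Lipschitz, while the reference rows have norm $\prec\sqrt N$.

For attention, let $G$ be the signal at $X'$ and put
$$\Psi=GW_O^\top V^\top/\sqrt{d\,d_h},\qquad\text{so that}\qquad\partial\ell/\partial A=\sqrt d\,\Psi .$$
On late rows, $\|G\|_{\rm op}\prec\sqrt N$, $\|\Psi\|_F\prec N$ and $A_{ij}\prec1/N$. The signal at $V$ is $A^\top GW_O^\top/\sqrt{d_h}$. The signal at $S$ has entries $\beta\sqrt d\,A_{ij}(\Psi_{ij}-\langle\Psi\rangle_i)$. The late rows of both have Frobenius norm $\prec\sqrt N$. The same then holds at $Q$ and $K$, which closes the induction.

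**Three Gaussian limits.** Consider $U^0=\bar X^0\cdot W_1$, $S^0$ and $\Psi^0$. Each contains weights whose colors do not occur in the factors beside them. Their Fock vectors are therefore limits of combinations of series compositions, so their limit variables are jointly Gaussian.

Let $P=\bar X^0\bar X^{0\top}/d$. Averaging over those weights, the covariances between positions $(i,j)$ and $(i',j')$ are, respectively,
$$P_{ii'}\delta_{jj'},\qquad P_{ii'}P_{jj'},\qquad (G^0G^{0\top}/d)_{ii'}\,P_{jj'} .$$
Also, $S^0$ and $\Psi^0$ are uncorrelated. Off-diagonal Gram entries have mean square $O(1/N)$, by exchangeability and (4).

Consequently, the tiles of $U^0$ and their transposes have independent $\mathcal N(0,s)$ limit variables. The tiles of $S^0$ and $\Psi^0$ and their transposes have independent $\mathcal N(0,s^2)$ and $\mathcal N(0,\gamma^2s)$ limit variables. Here $s$ is the limiting mean square of $\bar X^0$, and induction on the layer gives the recursion for $s_k$ in Section 3.1.

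**The attention weights.** Put $E=\exp(\beta S^0-\sigma^2/2)$ entrywise. Let $w_{ij}=1$ in the bidirectional case and $w_{ij}=(L/i)\mathbf 1_{j\le i}$ in the causal case.

The averages of $E$ and $E\odot\Psi^0$ over the visible keys tend to $1$ and $0$, in mean square over late rows. Without the mask, this is Lemma 2(c). With the mask, use tiles of size $N/m$, where $m$ is a power of two. Lemma 2(c) treats the complete tiles, and the incomplete one contributes $O_\delta(m^{-1/2})$ by Cauchy–Schwarz.

On late rows, the estimates above give $\|LA-LA^0\|_F\prec\sqrt N$ and $\|\Psi-\Psi^0\|_F\prec\sqrt N$. Thus, up to negligible operators,
$$\mathsf L_{LA}\approx\mathsf L_{w\odot E},\qquad\mathsf D_{LA}\approx\mathsf D_{w\odot E},\qquad\mathsf D_{\Psi-\langle\Psi\rangle}\approx\mathsf D_{\Psi^0},\tag{7}$$
and all of these operators are tight.

**Conclusion.** By (7), the first derivative of $(S,V)\mapsto O$ and its paired mixed second derivative are $L^{-1/2}$ times tight operators. Every other second-derivative term inside a head carries a negligible backward signal. The remaining factors of $H$ differ negligibly from their tight reference values. Hence $H_{\rm o}-H^0_{\rm o}$ and $H_{\rm f}-H^0_{\rm f}$ are negligible, and Theorem 1 follows from C.1. ∎

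Let $\mathcal C$ be the Hessian of $\ell$ in the output $O$ of one head. The same argument shows that $\mathcal C-\mathcal C^0$ is negligible.

## D Proof of Theorem 2

The reference network acts on each token separately. So $\mathcal C^0$ is block diagonal over tokens, with exchangeable blocks. It is a polynomial in regular factors and row averaging, so all $\|\mathcal C^0\|_p$ are bounded. Write $\mathcal C^0_I$ for its restriction to a set $I$ of tokens.

**Lemma 4.** *We have $\gamma>0$. There is $c>0$ such that $\mathbb E\,n(\mathcal C^0_I,c)\ge c|I|N$ for all $I$ and all large $N$.*

*Proof.* In the limit, the Jacobian of $\bar X_{\rm last}$ in $X'$ is a positive multiple of a product of factors $1+\mathsf R_{W_2}\mathsf D\mathsf R_{W_1}$. By freeness, changing the signs of the $W_2$ in the Kronecker factors alone preserves the joint law. Averaging over these signs leaves a positive scalar. Hence the Jacobian of $F$ in $X'$ and the Jacobian of $\bar X_{\rm last}$ in $O$ have nonzero limits.

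Averaging over $Y$ shows that $\mathbb E\|G^0\|_F^2$ is at least the expected squared Frobenius norm of the first Jacobian. So $\gamma>0$.

Now fix a token. Let $x$ be its final normalized row and let $B$ be the Jacobian of $x$ in the corresponding row of $O$. Let $\Pi$ project onto $x^\perp$. We have just shown that $\mathbb E\|B\|_F^2\ge cN$, while $\mathbb E\|B\|_{\rm op}^2=O(1)$.

Condition on $W_U^\top x$ and on all inputs other than $W_U$. The functional part of this token's block is then affine in the Gaussian matrix $\Pi W_U$. So the second-chaos component of the block is
$$B^\top\Pi\,(W_UW_U^\top-d_{\rm out}I)\,\Pi B/d ,$$
where $d_{\rm out}$ is the output width. Its mean squared Frobenius norm is at least $d_{\rm out}\|\Pi B\|_F^4/d^2$.

The expected spectral law of the block thus has second moment bounded below and fourth moment bounded above. The Paley–Zygmund inequality proves the claim. ∎

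**Reduction.** The logits are linear in $W_Q$. In a direction $\Delta$, with $\dot S=\bar X\Delta K^\top/\sqrt{dd_h}$,
$$H_Q[\Delta]=\beta^2\sqrt d\sum_{ij}A_{ij}\big(\Psi_{ij}-\langle\Psi\rangle_i\big)\big(\dot S_{ij}-\langle\dot S\rangle_i\big)^2+\mathcal C[\dot O].$$
The first term is the third attention moment. The second term and the outer-product block are both $L^{-1}$ times tight operators, so they are negligible after division by $\kappa$. Dropping $\langle\dot S\rangle_i$ changes the form by rank $O(N)$. By (7), the remaining multiplier of $H_Q/\kappa$ is $w\odot E\odot\Psi^0/(\gamma\sqrt s)$.

The key block is treated in the same way. Since $O$ is linear in $W_V$, we also have $LH_V[\Delta]=\mathcal C[(LA)\bar X\Delta/\sqrt{Ld}]$.

**Gaussian models.** Decompose the limit variables of $\phi(U^0)$ and $E$ into Wiener chaoses. Their linear parts are $a_kU^0$ and $\beta S^0$. Their higher parts have variances $b_k^2$ and $\theta^2=e^{\sigma^2}-1-\sigma^2>0$.

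The higher parts lie in the span of beads and are orthogonal to the inputs. They are orthogonal across tiles and transposes, by C.2. They are also orthogonal across the successive nonlinearities, because each contains a color absent from the earlier ones. As Kronecker factors, they are therefore circular and free from the inputs, exactly like fresh Gaussian matrices. This yields the recursion (1).

Form $\tilde Q,\tilde K,\tilde S$ from $\tilde X$. Let $\Xi$ have independent entries of law $\nu$, and let $Z$ be a fresh standard Gaussian matrix. By Proposition 3, a limit depends only on the joint law of the Kronecker factors and the joint law of the Hadamard factors. The rescaled blocks thus have the same limits as
$$\begin{aligned}\tilde H_Q[\Delta]&=\frac1{dd_h}\sum_{ij}w_{ij}\Xi_{ij}(\tilde X\Delta\tilde K^\top)_{ij}^2,\\ \tilde H_K[\Delta]&=\frac1{dd_h}\sum_{ij}w_{ij}\Xi_{ij}(\tilde Q\Delta^\top\tilde X^\top)_{ij}^2,\\ \tilde H_V[\Delta]&=\mathcal C^0\big[\tilde A\tilde X\Delta/\sqrt{Ld}\big],\qquad \tilde A=w\odot(\beta\tilde S+\theta Z).\end{aligned}\tag{8}$$

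This applies directly when $w$ is constant on tiles. In that case $w\odot\mathbb EE$ is a matrix of bounded rank plus a bounded diagonal, so its Kronecker factor is negligible.

For the causal mask, discard the first $\delta L$ rows, which costs rank $O(\delta N^2)$. On the other rows, approximate $w$ in mean square by bounded weights that are constant on finer tiles. The errors in both the true blocks and the models vanish in the sense of Appendix A. So their limits exist and agree.

Since $\Xi$ and $-\Xi$ have the same law, $\mu_Q$ and $\mu_K$ are symmetric.

**Closed form.** Let $w\equiv1$ and $\mathsf P=(\tilde X\tilde X^\top/d)\otimes(\tilde K\tilde K^\top/d_h)$. The nonzero eigenvalues of $\tilde H_Q$ are those of $\mathsf P^{1/2}\mathsf D_\Xi\mathsf P^{1/2}$. By the Marchenko–Pastur theorem, $\mathsf P$ has limit $\pi\circledast(\pi\boxtimes\mathrm{MP}_{L/d_h})$.

By exchangeability, the limiting tile traces of any power of either Gram matrix form a multiple of the identity. Thus every tile of a centered function of $\mathsf P$ is centered. The same is true for $\mathsf D_\Xi$. Freeness of the tiles therefore implies freeness of $\mathsf P$ and $\mathsf D_\Xi$. Comparing the dimensions $L^2$ and $dd_h$ gives (2), and the key block is identical. ∎

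## E Proof of Theorem 3

**Light tails.** All entrywise maps in the reference network, and their gradients, grow at most polynomially. Induction with (4) and (5) gives $[\![B]\!]_p\le Cp^C$ for its activations and backward signals. In the bidirectional value model, the additional factors have bounded limits.

By Hölder's inequality, the limits of the MLP blocks and of the bidirectional value block have $L^p$ norms at most $Cp^C$. Markov's inequality with an optimized $p$ gives the bound $Ce^{-t^c}$.

**The early tokens.** For the other claims we estimate $\mathbb En(\cdot,t)$ in the models (8). We let $N\to\infty$ first, so events of vanishing probability can be ignored.

Given the weights, each of $\tilde X,\tilde Q,\tilde K$ has independent Gaussian rows, with a covariance that is bounded with high probability. So these matrices have operator norm $O(\sqrt N)$. Moreover, the normalized Gram matrix of their first $\delta L$ rows is
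$$sI+O(\sqrt\delta)\quad\text{in operator norm.}\tag{9}$$

Let $H_\delta$ be the part of $\tilde H_Q$ with $i,j\le\delta L$. For small $\delta$, (9) shows that its nonzero singular values, in order, equal the nonzero numbers $|w_{ij}\Xi_{ij}|$ in this corner up to factors $s^2(1+O(\sqrt\delta))$. This and the next two arguments apply equally to keys.

**Bidirectional queries.** The norm bounds give $n(\tilde H_Q,t)\le\#\{|\Xi_{ij}|>ct\}$.

Conversely, fix a small $\delta$ and flip the signs of $\Xi$ in the corner. The resulting matrix $\tilde H_Q'$ has the same law as $\tilde H_Q$, and $2H_\delta=\tilde H_Q-\tilde H_Q'$. By (3), $\mathbb En(H_\delta,t)\le2\,\mathbb En(\tilde H_Q,t)$. Therefore
$$c\,\bar\nu(Ct)\le\bar\mu_Q(t)\le C\,\bar\nu(ct).$$
Finally, $\log\bar\nu(t)\sim-(\log t)^2/(2\sigma^2)$. For the lower bound, restrict to $|g'|\ge1$. For the upper bound, discard the event $|g'|>(\log t)^2$. This proves (a).

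**Causal queries.** The mask confines the first $\delta L$ rows to the corner. Hence $\tilde H_Q-H_\delta$ has weights $w\le1/\delta$, and its tail is at most $C\bar\nu(c\delta t)=o(t^{-2})$. In the corner,
$$\lim_N\frac{\mathbb E\,\#\{|w_{ij}\Xi_{ij}|>u\}}{L^2}=\int_0^\delta x\,\bar\nu(ux)\,dx\sim\frac{e^{\sigma^2}}{2u^2}\qquad(u\to\infty),$$
since $\nu$ has second moment $e^{\sigma^2}$.

Apply (3) with thresholds $(1\pm\eta)t$ and $\eta t$. Let $t\to\infty$, and then $\eta,\delta\to0$. Taking $u=t/s^2$ and dividing by the dimension $dd_h$ gives the stated constant.

**Causal values, upper bound.** Since $\mathcal C^0$ is block diagonal, $\tilde H_V=\sum_rH_r$, where $H_r$ comes from the tokens $I_r=(2^{-r-1}L,\,2^{-r}L]$.

Consider the leading corner of $\tilde S$ of size $2^{-r}L$. Given $\tilde X$ and $\tilde K$, it has the law of a standard Gaussian matrix multiplied on both sides by bounded matrices. The corresponding corner of $(\beta\tilde S+\theta Z)/\sqrt L$ thus has norm at most $C2^{-r/2}$.

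Triangular truncation, together with $w\le2^{r+1}$ on $I_r$, gives
$$\operatorname{Tr}\big|\tilde A_{I_r}/\sqrt L\big|^6\le C\,2^{6r}\,2^{-3r}\,2^{-r}L=C\,2^{2r}L .$$
Exchangeability gives $\|\mathcal C^0_{I_r}\|_6\le C2^{-r/6}$. By Hölder's inequality, on the event where the norm bounds hold,
$$\|H_r\|_2\le C\,2^{r/3}\,2^{-r/6}\,2^{r/3}=C\,2^{r/2}.$$

The terms with $2^r\le t$ therefore have a sum of norm at most $C\sqrt t$. By Chebyshev's inequality, the expected number of singular values of this sum above $t$ is at most $CN^2/t$. The remaining terms have total rank at most $Ld_h/t$. Hence $\bar\mu_V(t)\le C/t$.

**Causal values, lower bound.** For small dyadic $\delta$, let
$$J_1=(0,2\delta L],\qquad J_2=(2\delta L,4\delta L],\qquad I=(4\delta L,5\delta L].$$
Let $Z_1,Z_2$ be the restrictions of $Z$ to $I\times J_1$ and $I\times J_2$. Multiplying them by signs $\epsilon_1,\epsilon_2$ preserves the law of $\tilde H_V$. The average of $\epsilon_1\epsilon_2\tilde H_V$ over the four choices is the quadratic form
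$$M[\Delta]=2\theta^2\,\big\langle B_1\Delta,\ \mathcal C^0_I\,B_2\Delta\big\rangle,\qquad B_r=\operatorname{diag}(L/i)_{i\in I}\,\frac{Z_r}{\sqrt L}\,\frac{\tilde X_{J_r}}{\sqrt d}.$$
By (3), $\mathbb En(M,t)\le4\,\mathbb En(\tilde H_V,t)$.

By (9), $\tilde X_{J_1\cup J_2}/\sqrt d$ has a bounded right inverse. Each $Z_r/\sqrt L$ has a right inverse of norm at most $3\delta^{-1/2}$. The diagonal matrix has an inverse of norm at most $5\delta$.

So there is a matrix $\Lambda$ with $\|\Lambda\|\le C\sqrt\delta$ such that both $B_1\Lambda$ and $B_2\Lambda$ are the identity. Substituting $\Delta=\Lambda\Omega$ turns $M$ into $2\theta^2\mathcal C^0_I$. Lemma 4 now gives
$$4\,\mathbb En(\tilde H_V,c'/\delta)\ge\mathbb En(\mathcal C^0_I,c)-o(N^2)\ge c''\delta N^2 .$$
Choosing $\delta$ of order $1/t$ yields $\bar\mu_V(t)\ge c/t$. ∎
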